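# Falsifiable ⟹ Learnable, at half the price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balduzzi bounded the predictive risk $\mathbf V$ of a theory by its soft and hard falsifiability, $\mathbf V\le 1-\mathbf F\le\sqrt{8(1-\mathbf G)}$. The first inequality is the Rademacher bound, including the factor of two from symmetrization. We study when that factor can be removed.

In statistical learning, $\mathbf V\le(\frac12+o(1))(1-\mathbf F)$ as $\mathbf F\to1$, uniformly over theories, and $\frac12$ is optimal. In sequential prediction, $\mathbf V/(1-\mathbf F)\to\frac12$ for every nontrivial falsifiable theory, with a dimension-free bound on the number of exceptional scales. Exceptional scales do occur: for theories of growing Littlestone dimension, the best uniform constant is strictly greater than $\frac12$ and at most $0.98$. We also find the exact worst-case regret at every level of hard falsifiability above $0.9$. All strategies predict with members of the theory.

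> *We endeavour to make the mesh ever finer and finer.* – Karl Popper

## 0. Introduction

How much predictive performance does falsifiability guarantee? The main theorem of [Balduzzi 2014] states that

$$\mathbf V_n\le 1-\mathbf F_n\le\sqrt{8(1-\mathbf G_n)}\tag{0}$$

both when Nature samples independently and when Nature is an adversary. This paper improves the theorem in both scenarios. It also shows that the two scenarios, which look identical in (0), have different optimal constants.

### 0.0 Non-technical overview

Forecaster holds a theory, which is a set of predictors, and must commit to one of them before Nature reveals the next observation.

**A. The risk** of a theory is the error rate of its best predictor, chosen in hindsight.

**B. Learnability.** The predictive risk is the additional error that Forecaster incurs by choosing in advance.

**C. Falsifiability.** Soft falsifiability measures how badly the theory fits random labels. Hard falsifiability measures how few label sequences it fits exactly.

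**D. Falsifiable ⟹ Learnable.** On random labels, the best predictor in hindsight beats a coin toss by $\frac12(1-\mathbf F_n)$. Inequality (0) allows Nature to inflict twice that regret. For highly falsifiable theories we find the following.

- A Nature that samples independently can inflict no more than the regret due to random labels, to first order.
- The same holds for an adversary, except on a bounded number of time scales.
- On those scales an adversary can do strictly better. In high dimension, it cannot reach the factor of two.

### 0.1 Outline and main contributions

Section 1 collects two elementary tools. Sections 2 and 3 treat statistical learning (SLT) and sequential prediction (SEQ). Each gives definitions in $x.1$–$x.3$, the main theorem in $x.4$, and proofs in $x.5$. Section 3.6 separates the two scenarios, and Section 4 lists what remains open.

| Bound | Constant in (0) | Constant proved here |
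|---|---|---|
| SLT, soft, uniformly as $\mathbf F_n\to1$ | $1$ | $\frac12$, optimal |
| SEQ, soft, all but boundedly many scales | $1$ | $\frac12+\epsilon$; never below $\frac12$ |
| SEQ, soft, uniformly as $\mathbf F_n\to1$ and the dimension grows | $1$ | at most $0.98$; more than $\frac12$ |
| SEQ, hard, all theories | $\sqrt8$ | $1$, optimal |
| SEQ, hard, $\mathbf G_n\ge0.9$ | $\sqrt8$ | exact curve, at most $\sqrt{(\ln 2)/2}$ |

### 0.2 Related work

The first inequality in (0) comes from symmetrization [Koltchinskii 2001; Rakhlin et al. 2015]. The factor of two is known to be avoidable for *improper* forecasters, who may predict outside the theory [Cesa-Bianchi and Lugosi 2006; Rakhlin and Sridharan 2014; Dughmi et al. 2024]. The games in (0) require *proper* forecasters.

For a fixed distribution and a Donsker class, the central limit theorem removes the factor asymptotically; see also [Arlot et al. 2010]. Kashlak [2016] replaces it with a distribution-dependent term of order $n^{-1/2}$, which is the order of the main term. Our statistical bound uses Lindeberg's method with a smooth maximum, following Chatterjee [2005]. The Gaussian couplings of Chernozhukov et al. [2014] are the closest quantitative results. For a fixed VC class their error is of order $n^{-2/3}$ in our normalization, against $n^{-3/4}$ here, up to logarithms.

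In sequential prediction, Alon et al. [2021] showed that the optimal cumulative regret has order $\sqrt{dn}$, where $d$ is the Littlestone dimension. Hanneke et al. [2021] constructed proper strategies with regret $O(\sqrt{dn\log(n/d)})$. Chase and Mehalel [2026] found the optimal proper mistake bound in the realizable case, up to a constant. Drenska and Kohn [2020] studied continuous-time limits for a fixed finite number of experts. To our knowledge, two remained the best general factor between proper regret and sequential Rademacher complexity.

Several ingredients below are borrowed:

- The net in Lemma 4 is Dudley's [1978].
- Proposition 8 combines the random subsampling of Alon et al. with information-theoretic chaining in the spirit of [Asadi et al. 2018]. Its parameter $M$ is a squared-loss analogue of the randomized Littlestone dimension [Filmus et al. 2023].
- Proposition 11 combines Skorokhod embedding with random playout [Rakhlin et al. 2012].
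- Proposition 14 modifies exponential weights, using the thicket shatter function of Bhaskar [2021]. The resulting curve is the optimal form of Pinsker's inequality [Fedotov et al. 2003].

### 0.3 Notation

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $\mathcal O$ | theory | $\mathbf V_n$ | predictive risk |
| $\mathbf F_n$ | soft falsifiability | $\mathbf G_n$ | hard falsifiability |
| $R_n$ | $\frac n2(1-\mathbf F_n)$ | $S_n$ | $2^{n(1-\mathbf G_n)}$ |
| $\zeta_t$ | independent uniform signs | $\mathrm{kl}(q,p)$ | Bernoulli divergence, in nats |

We write $\log$ for base two and $\ln$ for base $e$. The letter $C$ denotes universal constants.

## 1. Smooth maxima and exit times

For a finite vector $w$ and $\beta>0$, let $\operatorname{smax}_\beta(w)=\beta^{-1}\ln\sum_je^{\beta w_j}$. The *Gibbs distribution* at $w$ is $\pi(j)\propto e^{\beta w_j}$.

**Lemma 1.** *If $\max u-\min u\le c$, then*

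$$e^{-c\beta}\tfrac\beta2\operatorname{Var}_\pi(u)\le\operatorname{smax}_\beta(w+u)-\operatorname{smax}_\beta(w)-\pi(u)\le e^{c\beta}\tfrac\beta2\operatorname{Var}_\pi(u).$$

*Proof.* Let $k(t)=\ln\pi(e^{tu})$. Then $k''$ and $k'''$ are the second and third central moments of $u$ under a tilted distribution, so $|k'''|\le ck''$. Hence $e^{-c\beta}k''(0)\le k''(t)\le e^{c\beta}k''(0)$ on $[0,\beta]$. Integrate twice. ∎

**Lemma 2.** *Simple random walk from $0$ leaves $(-k,l)$ at $l$ with probability $k/(k+l)$, after $kl$ steps on average. If a hitting time $\tau$ of a Markov chain has mean at most $\mu$ from every state, then $\mathbb E\tau^2\le2\mu\,\mathbb E\tau$.*

*Proof.* The first statement is gambler's ruin. For the second, apply the Markov property to $\tau^2\le2\sum_{t\ge0}(\tau-t)_+$. ∎

We use the inequalities of Hoeffding, Azuma, McDiarmid and Pinsker, together with these standard facts.

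- *Symmetrization:* $\mathbb E\sup_e\sum_t(e(x_t)-\mathbb Ee)\le2\,\mathbb E\sup_e\sum_t\zeta_te(x_t)$ for i.i.d. $x_t$.
- *Massart's lemma:* $\mathbb E\max_{v\in V}\langle\zeta,v\rangle\le\max_{v\in V}\|v\|_2\sqrt{2\ln|V|}$.
- *Sauer's lemma:* a class of VC dimension $1\le d\le n$ has at most $(en/d)^d$ patterns on $n$ points.
- *Khintchine's inequality:* $\mathbb E|\zeta_1+\dots+\zeta_k|\ge\sqrt{k/2}$.
- *Moderate deviations:* for fixed $\alpha\in(0,1)$ and $\sqrt m\ll t\ll m$,
$$\ln\mathbb P\big(\mathrm{Bin}(m,\alpha)\ge m\alpha+t\big)\sim-\frac{t^2}{2m\alpha(1-\alpha)}.$$

## 2. Statistical learning

### 2.0 Setup

A theory is a nonempty set $\mathcal O\subset\{0,1\}^X$. The *score* of a predictor $f$ on a datum $z=(x,y)$ is

$$g_f(z)=\mathbf 1[f(x)=y]=(2y-1)f(x)+1-y.\tag{1}$$

In this section $\mathcal O$ is a countable set of measurable functions, so that suprema are measurable.

### 2.1 The risk (SLT)

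**Definition A.** The risk of $f$ on a distribution $P$ is $L_P(f)=1-Pg_f$. Its risk on a sample is $L_{\vec z}(f)=1-\frac1n\sum_tg_f(z_t)$. The risk of $\mathcal O$ is the infimum over $f\in\mathcal O$.

### 2.2 Learnability (SLT)

**Definition B.** The predictive risk is

$$\mathbf V_n=\inf_{\psi}\sup_P\Big[\mathbb E_{\vec z\sim P^n}L_P(\psi(\vec z))-\inf_{f\in\mathcal O}L_P(f)\Big],$$

where $\psi$ maps samples of size $n$ to $\mathcal O$.

### 2.3 Falsifiability (SLT)

**Definition C.** Let $\mathbf F(\vec x)$ be twice the expected risk of $\mathcal O$ when $x_1,\dots,x_n$ receive independent uniform labels. Equivalently,

$$\mathbf F(\vec x)=1-\frac2n\,\mathbb E\sup_{f\in\mathcal O}\sum_t\zeta_tf(x_t).$$

Soft falsifiability is $\mathbf F_n=\inf_{\vec x}\mathbf F(\vec x)$. Hard falsifiability is $\mathbf G_n=1-\frac1n\log S_n$, where $S_n$ is the largest number of patterns of $\mathcal O$ on $n$ inputs.

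These are the expressions through which (0) is proved in [Balduzzi 2014]. We allow repeated inputs and label each occurrence independently, as the Rademacher bound requires. By (1), replacing $f(x_t)$ with $g_f(z_t)$ leaves the expectation unchanged.

### 2.4 Falsifiable ⟹ Learnable (SLT)

Define the remainder

$$\mathcal E_n=5\sqrt{(1-\mathbf F_n)(1-\mathbf G_n)}+31(1-\mathbf G_n).$$

**Theorem D (main theorem, SLT).** *For every theory and every $n$,*

$$\mathbf V_n\le\tfrac12(1-\mathbf F_n)+\mathcal E_n .$$

*Proof.* The expected excess risk of empirical risk minimization is at most $\mathbb E\sup_f(L_P(f)-L_{\vec z}(f))$. Apply Proposition 5. ∎

**Corollary D′ (the optimal constant, SLT).** *If $u=1-\mathbf F_n>0$, then*

$$\mathbf V_n\le\frac u2+Cu^{3/2}\sqrt{\log(2/u)}.$$

*No bound of the form $\mathbf V_n\le cu+o(u)$ with $c<\frac12$ holds uniformly as $u\to0$.*

*Proof.* Let $d$ be the minimum of $n$ and the VC dimension. Repeat each of $d$ shattered points $\lfloor n/d\rfloor$ times. Khintchine's inequality gives $R_n\ge\frac14\sqrt{dn}$, so $d/n\le4u^2$. Sauer's lemma then gives $1-\mathbf G_n\le Cu^2\log(2/u)$, which proves the bound.

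For optimality, apply Lemma 6 with $p=\frac12$, $q=\frac12+t$ and $\kappa=\mathrm{kl}(q,p)+t^3$. Its theories have $\liminf_n\mathbf V_n\ge t$. Massart's lemma, applied to the functions $f-\frac12$, gives $u\le\sqrt{2\kappa}=(2+o(1))t$ as $t\to0$. ∎

**Theorem D″ (data-dependent bound, SLT).** *With probability at least $1-\delta$, every $f\in\mathcal O$ satisfies*

$$L_P(f)-L_{\vec z}(f)\le\tfrac12\big(1-\mathbf F(\vec x)\big)+\mathcal E_n+\sqrt{2\ln(1/\delta)/n}.$$

*Proof.* The variable $\sup_f(L_P(f)-L_{\vec z}(f))-\frac12(1-\mathbf F(\vec x))$ has mean at most $\mathcal E_n$, by Proposition 5. Changing one datum changes it by at most $2/n$. Apply McDiarmid's inequality. ∎

### 2.5 Proofs (SLT)

**Proposition 3 (finite theories).** *For finite $A\subset\mathcal O$ and $\beta>0$,*

$$\mathbb E\max_{f\in A}\sum_t\big(g_f(z_t)-Pg_f\big)\le e^{3\beta}\,\mathbb E\max_{f\in A}\sum_t\zeta_tg_f(z_t)+\frac{\ln|A|}\beta .$$

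*Proof.* Let $U=(g_f(z)-Pg_f)_{f\in A}$ and $U'=(\zeta g_f(z))_{f\in A}$. Both vectors have mean zero, and their oscillations are at most $2$ and $1$.

Fix $w$, with Gibbs distribution $\pi$. Since $\operatorname{Var}_\pi$ is a nonnegative quadratic form,

$$\mathbb E\operatorname{Var}_\pi(U)=\mathbb E\operatorname{Var}_\pi(U')-\operatorname{Var}_\pi(Pg)\le\mathbb E\operatorname{Var}_\pi(U').$$

Lemma 1 and then convexity give

$$\begin{aligned}\mathbb E\operatorname{smax}_\beta(w+U)-\operatorname{smax}_\beta(w)&\le e^{3\beta}\big(\mathbb E\operatorname{smax}_\beta(w+U')-\operatorname{smax}_\beta(w)\big)\\&\le\mathbb E\operatorname{smax}_\beta(w+e^{3\beta}U')-\operatorname{smax}_\beta(w).\end{aligned}$$

Replace the $n$ copies of $U$ by copies of $e^{3\beta}U'$, one at a time. Finish with $\max\le\operatorname{smax}_\beta\le\max+\beta^{-1}\ln|A|$. ∎

**Lemma 4 (a net).** *Let $h=\ln(2S_n)$. There are a set $A\subset\mathcal O$ with $\ln|A|\le h$ and a map $f\mapsto f'$ from $\mathcal O$ to $A$ such that*

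$$\mathbb E\sup_f\sum_t\big((g_f-g_{f'})(z_t)-P(g_f-g_{f'})\big)\le19h.$$

*Proof.* Suppose $N$ predictors disagree pairwise with probability greater than $h/n$. Count the ordered pairs that agree on the whole sample, including the diagonal. By Cauchy–Schwarz there are always at least $N^2/S_n$. Their expected number is at most $N+N^2e^{-h}$. Hence $N\le2S_n$.

Let $A$ be a maximal such family. Choose $f'\in A$ so that $e_f=\mathbf 1[f\ne f']$ has mean at most $h/n$. The functions $e_f$ have at most $S_n^2\le e^{2h}$ patterns on the sample.

Put $W=\mathbb E\sup_f\sum_te_f(x_t)$. Symmetrization, Massart's lemma and Jensen's inequality give $W\le h+4\sqrt{hW}$, so $W\le18h$. The quantity in the lemma is at most $W+h$. ∎

**Proposition 5.** $\ \mathbb E\sup_f(L_P(f)-L_{\vec z}(f))\le\frac12\mathbb E(1-\mathbf F(\vec x))+\mathcal E_n$.

*Proof.* If $S_n=1$, the theory has one predictor and both sides vanish. Otherwise $R_n>0$ and $h\le2n(1-\mathbf G_n)\ln2$.

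Apply Proposition 3 to the net, with $\beta=\min\{\frac13,\sqrt{h/(6R_n)}\}$. Since $e^{3\beta}\le1+6\beta$, $n$ times the left side is at most

$$\tfrac n2\mathbb E(1-\mathbf F(\vec x))+6\beta R_n+h/\beta+19h\le\tfrac n2\mathbb E(1-\mathbf F(\vec x))+2\sqrt{6R_nh}+22h.$$

The last two terms sum to at most $n\mathcal E_n$. ∎

The next lemma is the usual lower bound for finitely many experts. It also serves in Section 3.

**Lemma 6.** *Let $0<p<q<1$ and $\kappa>\mathrm{kl}(q,p)$. Let $\mathcal O_n$ consist of the coordinate functions on $\{0,1\}^N$, where $N=\lfloor e^{\kappa n}\rfloor$. In both scenarios, $\liminf_n\mathbf V_n(\mathcal O_n)\ge q-p$.*

*Proof.* Under $P_j$, let the label be $1$ and the coordinates independent, with mean $q$ for coordinate $j$ and mean $p$ for the others. Under $P_0$ all means are $p$.

Fix $\mathrm{kl}(q,p)<\kappa'<\kappa$ and draw $j$ uniformly. Any rule, possibly randomized, that sees at most $n$ observations identifies $j$ with probability at most

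$$P_1^n\big(dP_1^n/dP_0^n>e^{\kappa'n}\big)+e^{\kappa'n}/N.$$

This tends to zero by the law of large numbers. Every prediction therefore has expected score at most $p+o(1)$, while predictor $j$ has expected score $q$. ∎

## 3. Sequential prediction

### 3.0 Setup

The set $X$ and the theory are now arbitrary. A *tree* is a sequence of inputs $x_t=x_t(\zeta_1,\dots,\zeta_{t-1})$. A predictor *follows* the path on which $\zeta_t=2f(x_t)-1$ for every $t$.

The Littlestone dimension $d$ is the supremum of the depths of trees in which every path is followed by some predictor.

### 3.1 The risk (SEQ)

**Definition A.** The risk of $\mathcal O$ on $z_1,\dots,z_n$ is $1-\frac1n\sup_f\sum_tg_f(z_t)$.

### 3.2 Learnability (SEQ)

In round $t$, Forecaster announces a distribution on $\mathcal O$. Nature then chooses $z_t$, and $f_t$ is drawn from the announced distribution.

**Definition B.** The predictive risk $\mathbf V_n$ is the minimax value of

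$$\frac1n\,\mathbb E\Big[\sup_f\sum_tg_f(z_t)-\sum_tg_{f_t}(z_t)\Big].$$

Our strategies use countably supported distributions that depend only on past data. They need no minimax theorem or topological assumption.

### 3.3 Falsifiability (SEQ)

**Definition C.** Soft falsifiability is $\mathbf F_n=1-2R_n/n$, where

$$R_n=\sup_{\text{trees}}\mathbb E\sup_{f\in\mathcal O}\sum_{t\le n}\zeta_tf(x_t).$$

Hard falsifiability is $\mathbf G_n=1-\frac1n\log S_n$, where $S_n$ is the largest number of paths that predictors follow in a tree of depth $n$. A theory is *falsifiable* if $\mathbf F_n\to1$ or $\mathbf G_n\to1$.

Again we define $\mathbf F_n$ by the Rademacher identity through which (0) is proved. Balduzzi's hard falsifiability counts the label sequences of all predictors along *all* paths. It is therefore at most ours, and our upper bounds also hold with his definition.

The sequence $R_n$ is nondecreasing, because the supremum of the partial sums is a submartingale. By (1), $R_n$ is unchanged if we use trees of data $z_t$ and the sums $\sum_t\zeta_tg_f(z_t)$.

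### 3.4 Falsifiable ⟹ Learnable (SEQ)

Define

$$\Gamma(\gamma)=\max\{q-p:\ \mathrm{kl}(q,p)\le(1-\gamma)\ln2\}.$$

Pinsker's inequality gives $\Gamma(\gamma)\le\sqrt{\frac{\ln2}2(1-\gamma)}$.

**Theorem D (main theorem, SEQ).**

1. *For every theory and all integers $n,a\ge1$,*
$$\tfrac12(1-\mathbf F_n)\le\mathbf V_n\le(1+Cn^{-1/4})\,\tfrac{a+1}2\big(1-\mathbf F_{a(a+1)n}\big).$$
2. *Let $d<\infty$ and $0<\epsilon\le\frac12$. Then*
$$\mathbf V_n\le(\tfrac12+\epsilon)(1-\mathbf F_n)$$
*for all $n\ge d$ outside at most $C\epsilon^{-1}\log(1/\epsilon)$ intervals $[2^j,2^{j+1})$.*
3. *Along any sequence of theories and horizons with $\mathbf F_n\to1$ and $d\to\infty$,*
$$\mathbf V_n\le(0.98+o(1))(1-\mathbf F_n).$$
4. *Always $\mathbf V_n\le\sqrt{1-\mathbf G_n}$. If $\mathbf G_n\ge0.9$, then $\mathbf V_n\le\Gamma(\mathbf G_n)$.*

*Proof.* The lower bound in part 1 is classical: Nature plays an optimal tree with labels $(1+\zeta_t)/2$. The upper bound is Proposition 11. Part 2 is Proposition 12. Part 4 follows from Proposition 14 and Lemma 15.

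For part 3, Lemma 9 shows that $n/d\to\infty$. Fix $a$ and let $m=a(a+1)n$. The Rademacher averages of depth $m$ take finitely many values, and each tree has finitely many nodes. So some finite $A\subset\mathcal O$ has dimension $d$ and $R_m(A)=R_m$.

The parameter $M=M(A)$, defined below, lies in $[d/4,d]$. Propositions 11, 8 and 13 give

$$n\mathbf V_n\le\big(1.96\sqrt{1+1/a}+o(1)\big)\sqrt{nM}\le\big(1.96\sqrt{1+1/a}+o(1)\big)R_n.$$

Let $a\to\infty$. ∎

**Corollary D′ (exact asymptotics, SEQ).** *Every falsifiable theory with at least two predictors satisfies*

$$\lim_{n\to\infty}\frac{\mathbf V_n}{1-\mathbf F_n}=\frac12 .$$

*Proof.* If $d=\infty$, then $\mathbf F_n=\mathbf G_n=0$ for all $n$. Thus $d<\infty$, and parts 1 and 2 apply. ∎

**Theorem 7 (sharpness, SEQ).**

1. *For $0.9\le\gamma\le1$, the supremum of $\mathbf V_n$ over all theories and horizons with $\mathbf G_n\ge\gamma$ equals $\Gamma(\gamma)$.*
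2. *The constant $1$ in $\mathbf V_n\le\sqrt{1-\mathbf G_n}$ is optimal.*
3. *There are $c>0$ and a sequence of finite theories and horizons with $\mathbf F_n\to1$, $d\to\infty$ and $\mathbf V_n\ge(\frac12+c)(1-\mathbf F_n)$.*

*Proof.* Part 1 is trivial for $\gamma=1$. Otherwise apply Lemma 6 with $\kappa=(1-\gamma)\ln2$, noting that $S_n\le N$. Any pair $p<q$ in the definition of $\Gamma$ meets the lemma's conditions after a small move towards $(\frac12,\frac12)$.

For part 2, take the singletons on $N$ points and $n=1$. Then $\mathbf G_1=0$, and a uniform input labelled $1$ gives $\mathbf V_1\ge1-1/N$.

Part 3 is proved in Section 3.6. ∎

### 3.5 Proofs (SEQ)

For a finite theory $A$, define $M(A)=0$ if $|A|=1$. Otherwise let

$$M(A)=\max_{x,\ p\in[0,1]}\big\{p(1-p)+pM(A_1)+(1-p)M(A_0)\big\},\tag{2}$$

where $A_y=\{f\in A:f(x)=y\}$ and $x$ ranges over the inputs for which both parts are nonempty.

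If $A$ has Littlestone dimension $d$, then $d/4\le M(A)\le d$, by induction. For the lower bound, use $p=\frac12$ at the root of a shattered tree. For the upper bound, use that one of $A_0,A_1$ has dimension less than $d$.

**Proposition 8.** *For finite $A$, with $M=M(A)$, we have $R_m(A)\le1.96\sqrt{mM}+2M$.*

*Proof.* Assume $|A|>1$. Fix a tree, let $\hat f$ maximize $\sum_t\zeta_tf(x_t)$, and put $b_t=\hat f(x_t)$. Let $U_1,\dots,U_m$ be uniform on $[0,1]$, independent of each other and of the signs.

At level $\rho$, call round $s$ *revealed* if $U_s\le\rho$. Let $\mathcal F_t^\rho$ be generated by $\zeta_{<t}$, $U_{<t}$ and the revealed values $b_s$ with $s<t$. Define

$$\mu_t^\rho=\mathbb E[b_t\mid\mathcal F^\rho_t],\qquad\theta_t^\rho=\mathbb E[\zeta_t\mid\mathcal F^\rho_t],$$

$$v(\rho)=\frac1m\sum_t\mathbb E\,\mu^\rho_t(1-\mu^\rho_t),\qquad J(\rho)=\sum_t\mathbb E(\theta^\rho_t)^2.$$

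Both $v$ and $J$ are polynomials in $\rho$. The function $v\le\frac14$ is nonincreasing, $J$ is nondecreasing, and $J(0)=0$.

*Variance.* Consider the predictors that agree with all values revealed before round $t$. By (2), the value of $M$ on this set drops in round $t$ by at least $\rho\mu_t^\rho(1-\mu_t^\rho)$ in conditional expectation. Hence

$$\rho\,m\,v(\rho)\le M.\tag{3}$$

If $v$ vanishes identically, then $b_t$ is determined by $\zeta_{<t}$ and the tree has value zero. So assume $v>0$ on $[0,1)$.

*Information.* With $q=1-p$, the binary entropy satisfies $\mathrm{ent}(p)\le pq\ln(4/(pq))$. Indeed,

$$\frac{\mathrm{ent}(p)}{pq}+\ln(pq)=\phi(p)+\phi(q),\qquad\phi(p)=\frac{p\ln(1/p)}{1-p}=\int_0^1\frac{p\,ds}{s+p(1-s)},$$

and $\phi$ is concave with $\phi(\frac12)=\ln2$.

Condition on the set of revealed rounds, and apply the entropy chain rule to the signs together with the revealed values. Averaging and using Pinsker's inequality gives

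$$m\ln2\le m\ln2-\tfrac12J(\rho)+\rho\sum_t\mathbb E\,\mathrm{ent}(\mu_t^\rho).$$

By concavity of $s\ln(4/s)$ and (3),

$$J(\rho)\le2M\ln(4/v(\rho)).\tag{4}$$

*Chaining.* For each $t$, both $\theta_t^\rho$ and $\mu_t^\rho$ are martingales in $\rho$. By Cauchy–Schwarz, the increment of $\sum_t\mathbb E\,\theta_t^\rho\mu_t^\rho$ between two levels is at most $\sqrt{m\,\Delta J\,|\Delta v|}$. Also,

$$\sum_t\mathbb E\,\zeta_t(b_t-\mu_t^1)\le2mv(1)\le2M.$$

Since $\theta_t^0=0$, we obtain

$$\mathbb E\sum_t\zeta_tb_t\le\int_0^1\sqrt{mJ'|v'|}\,d\rho+2M.$$

Let $\lambda(s)=\sqrt{\min\{s,1/25\}}$. By the arithmetic–geometric mean inequality, the integral is at most

$$\sqrt{\frac{mM}2}\left(\frac1{2M}\int_0^1\lambda(v)J'\,d\rho+\int_0^1\frac{|v'|}{\lambda(v)}\,d\rho\right).$$

Write $\lambda(v)=\int_0^v\lambda'(s)\,ds$. By Fubini's theorem and (4), the first term in parentheses is at most

$$\int_0^{1/25}\ln(4/s)\lambda'(s)\,ds=\frac{\ln100+2}5.$$

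The second is at most $\int_0^{1/4}ds/\lambda(s)=1.45$. Their sum is less than $1.96\sqrt2$. ∎

The next lemma is known up to its constants [Ben-David et al. 2009; Alon et al. 2021].

**Lemma 9.** *For every theory,*

$$\tfrac14\sqrt{m\min\{d,m\}}\le R_m\le4\sqrt{m\min\{d,m\}}.$$

*Consequently $R_b\le32\sqrt{b/m}\,R_m$ whenever $b\le4m$.*

*Proof.* The upper bound follows from Proposition 8 and $R_m\le m/2$. For the lower bound, take a shattered tree of depth $k=\min\{d,m\}$. Present each node $\lfloor m/k\rfloor$ times, descend according to the majority sign, and apply Khintchine's inequality. ∎

**Lemma 10 (random horizons).** *Let $T$ be a stopping time for the signs. Let $m,b$ be positive integers with $\mathbb E(T-m)_+\le b\le4m$. For every tree of data,*

$$\mathbb E\sup_f\sum_{t\le T}\zeta_tg_f(z_t)\le\big(1+64\sqrt{b/m}\big)R_m.$$

*Proof.* Cut time into an initial block of length $m$ and later blocks of length $b$. Take a separate supremum in each block. By optional stopping, the total is at most

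$$R_m+R_b\sum_{j\ge0}\mathbb P(T>m+jb)\le R_m+2R_b.$$

Apply Lemma 9. ∎

**Proposition 11 (changing the horizon).** *For integers $n,a\ge1$,*

$$an\mathbf V_n\le(1+Cn^{-1/4})R_{a(a+1)n},\qquad aR_n\le(1+Cn^{-1/4})R_{a^2n}.$$

*Proof.* Let $\xi_1,\xi_2,\dots$ be independent, equal to $1$ with probability $1/(a+1)$ and to $-1/a$ otherwise. Let $\tau_k$ be the index of the $k$th occurrence of $1$, with $\tau_0=0$. For bounded $w:\mathcal O\to\mathbb R$, define

$$\Psi_k(w)=\sup\ \mathbb E\Big[w(\hat f)+\sum_{j\le\tau_k}\xi_jg_{\hat f}(z_j)\Big].$$

The supremum is over policies that choose $z_j$ from $\xi_{<j}$ and $\hat f$ from $\xi_{\le\tau_k}$. In particular, $\Psi_0(w)=\sup w$.

Write $g=(g_f(z))_f$. Conditioning on $\xi_1$ shows that, for every $z$,

$$(a+1)\Psi_k(w)\ge\Psi_{k-1}(w+g)+a\Psi_k(w-g/a).$$

Let $\pi$ be the law of $\hat f$ under a policy that is $\delta$-optimal for $\Psi_k(w)$. Reusing that policy gives $\Psi_k(w-g/a)\ge\Psi_k(w)-\delta-\pi(g)/a$. Hence, for every $z$,

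$$\Psi_{k-1}(w+g)-\pi(g)\le\Psi_k(w)+a\delta .$$

Forecaster plays this $\pi$ when $k$ rounds remain and $w$ is the vector of past scores. Summing over rounds and letting $\delta\to0$ gives $n\mathbf V_n\le\Psi_n(0)$.

To bound $\Psi_n(0)$, generate $a\xi_j$ by presenting $z_j$ repeatedly until the sum of fresh signs reaches $a$ or $-1$. The total duration $T$ is a sum of $n$ independent copies of one hitting time. It is the time needed to reach $a$ from $0$ by a walk that stays put on down-steps at $0$.

From state $i$, this hitting time has mean $a(a+1)-i(i+1)$. By Lemma 2, $T$ has mean $m=a(a+1)n$ and standard deviation at most $m\sqrt{2/n}$. Lemma 10 gives the first inequality.

For the second, take an optimal tree of depth $n$ and generate each $a\zeta_t$ as the exit value of a walk from $(-a,a)$. The duration has mean $m=a^2n$ and standard deviation at most $m\sqrt{2/n}$. Apply Lemma 10 again. ∎

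**Proposition 12 (few exceptional scales).** *Part 2 of Theorem D holds.*

*Proof.* Assume $d\ge1$ and put $r(m)=R_m/\sqrt m$. Call $n\ge d$ *exceptional* if $n\mathbf V_n>(1+2\epsilon)R_n$. Let $a=\lceil10/\epsilon\rceil$. Choose $n_0=O(\epsilon^{-4})$ so that $Cn_0^{-1/4}\le\epsilon/10$ in Proposition 11.

Suppose $n\ge n_0$ is exceptional. Let $k=a(a+1)n$ and $m\ge a^2k$. Use the first inequality of Proposition 11 at $n$. Use the second at $k$, with $\lfloor\sqrt{m/k}\rfloor$ in place of $a$. Together they give

$$(1+2\epsilon)r(n)<(1+\epsilon/10)^2r(k)\le(1+\epsilon/10)^4r(m).$$

Thus $r(m)\ge(1+\epsilon)r(n)$ for all $m\ge a^3(a+1)n$.

By Lemma 9, $r$ varies by a factor of at most $16$ on $[d,\infty)$. A greedy choice therefore covers the exceptional $n\ge n_0$ by $O(1/\epsilon)$ intervals $[n,a^3(a+1)n)$. Each of these meets $O(\log(1/\epsilon))$ dyadic intervals, as does $[1,n_0]$. ∎

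**Proposition 13.** *For finite theories $A$, if $M=M(A)\to\infty$ and $n/M\to\infty$, then $R_n(A)\ge(1-o(1))\sqrt{nM}$.*

*Proof.* Let $L=\lfloor\sqrt{n/M}\rfloor$. Starting from $B=A$, we shrink $B$ in stages until one predictor remains.

Take $(x,p)$ optimal in (2) for $B$. If $p\in\{0,1\}$, replace $B$ by $B_p$; this uses no rounds and leaves $M(B)$ unchanged. Otherwise, the first-order condition gives

$$M(B)-M(B_0)=p^2,\qquad M(B)-M(B_1)=(1-p)^2.$$

Choose $q=k/L$ with $1\le k<L$ and $|q-p|\le1/L$. Present $x$ until the sum of fresh signs reaches $L-k$ or $-k$. Pass to $B_1$ in the first case and to $B_0$ in the second.

Conditionally on the past, such a stage has:

- expected duration $L^2q(1-q)$;
- expected contribution $Lq(1-q)$ to the sum of the surviving predictor;
- expected drop in $M(B)$ equal to $q(1-q)+(q-p)^2\le(1+2/L)q(1-q)$.

Let $\Sigma$ be the sum of $q(1-q)$ over the stages, and $\Sigma'$ the sum of the conditional expected drops. Then $\Sigma\le\Sigma'\le(1+2/L)\Sigma$.

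The actual drops lie in $[0,1]$ and add up to $M$. By orthogonality of martingale differences, $\mathbb E\Sigma'=M$ and $\mathbb E(\Sigma'-M)^2\le M$. In the same way, Lemma 2 shows that the total duration $T$ satisfies $\mathbb E(T-L^2\Sigma)^2\le L^4M$. It follows that

$$\mathbb E(T-n)_+\le2L^2\sqrt M\le2n/\sqrt M.$$

The surviving predictor has expected sum $L\,\mathbb E\Sigma\ge LM/(1+2/L)$. Lemma 10 bounds this by $(1+o(1))R_n(A)$. ∎

We turn to hard falsifiability. For $\theta>0$, let

$$H(\theta)=\max_{p\in[0,1]}\{\ln(1-p+pe^\theta)-\theta p\},\qquad\Lambda(\theta)=\max\{H(\theta),\ \theta-\ln2\}.$$

**Proposition 14.** *For every $\theta>0$, we have $n\mathbf V_n\le(\ln S_n+n\Lambda(\theta))/\theta$.*

*Proof.* Call a set of predictors *$k$-separated* if its members follow distinct paths in some tree of depth $k$. For $w\ge0$ taking finitely many values, let $\Phi_k(w)$ be the largest total weight of a $k$-separated set. Thus $\Phi_n(1)=S_n$ and $\Phi_0(w)=\max w$.

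In round $t$, put $w(f)=\exp(\theta\sum_{s<t}g_f(z_s))$ and $k=n-t$. Forecaster chooses a heaviest $k$-separated set and samples from it in proportion to $w$.

Let $g=(g_f(z_t))_f$, let $p$ be Forecaster's expected score, and let $q=\Phi_k(wg)/\Phi_k(w)$. The chosen set shows that $p\le q\le1$ and $\Phi_k(w(1-g))\ge(1-p)\Phi_k(w)$. Joining two trees under the root $x_t$ gives

$$\Phi_{k+1}(w)\ge\Phi_k(wg)+\Phi_k(w(1-g))\ge(1+q-p)\Phi_k(w).$$

Subadditivity gives $\Phi_k(we^{\theta g})\le(1-q+qe^\theta)\Phi_k(w)$. We claim that

$$1-q+qe^\theta\le e^{\theta p+\Lambda(\theta)}(1+q-p).$$

Both sides are affine in $q$. At $q=p$ the claim follows from $\Lambda\ge H$. At $q=1$ it reads $\theta(1-p)-\ln(2-p)\le\Lambda(\theta)$. Here the left side is convex in $p$, with endpoint values $\theta-\ln2$ and $0$, so the claim holds.

Therefore $\Phi_k(we^{\theta g})\le e^{\theta p+\Lambda(\theta)}\Phi_{k+1}(w)$. Multiply over the rounds and take logarithms. ∎

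**Lemma 15 (tuning).** *Let $\kappa=(1-\gamma)\ln2$. Then $\inf_\theta(\kappa+\Lambda(\theta))/\theta$ is at most $\sqrt{1-\gamma}$ for $0\le\gamma\le1$, and at most $\Gamma(\gamma)$ for $\gamma\ge0.9$.*

*Proof.* Hoeffding's lemma gives $H(\theta)\le\theta^2/8$, which settles $\gamma=1$.

The maximizer in $H$ is $p=1/\theta-1/(e^\theta-1)$. With $q=pe^\theta/(1-p+pe^\theta)$, we have

$$\mathrm{kl}(q,p)=\theta(q-p)-H(\theta).$$

This is continuous in $\theta$ and tends to zero with $\theta$. At $\theta=0.76$, direct evaluation gives

$$\mathrm{kl}(q,p)>0.0704>0.1\ln2,\qquad H(\theta)>0.0716>\theta-\ln2.$$

The function $\theta-H(\theta)$ is nondecreasing, because $H$ is a maximum of functions with slope at most one. So $\Lambda=H$ on $(0,0.76]$.

If $0.9\le\gamma<1$, choose $\theta$ in this range with $\mathrm{kl}(q,p)=\kappa$. Then $(\kappa+\Lambda(\theta))/\theta=q-p\le\Gamma(\gamma)\le\sqrt{1-\gamma}$.

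If $\gamma\le0.9$, take $\theta=0.8$. Then $\Lambda(\theta)=\theta-\ln2$, and the ratio is at most $1-0.86\gamma$. This is at most $\sqrt{1-\gamma}$ at both ends of $[0,0.9]$, and hence throughout by concavity. ∎

### 3.6 A separation between sequential and statistical learning

We prove part 3 of Theorem 7. The theory has two kinds of inputs. Those of the first kind are slightly unbalanced, so they produce regret at slightly less than the maximal rate. Those of the second kind attain the maximal rate, but only after about $m$ inputs of the first kind have collected positive labels. An adversary arranges this in $m$ rounds, whereas random labels need about $2m$.

**Parameters.** Let $m\to\infty$, and set

$$\delta=10^{-6},\quad\alpha=\tfrac12-\delta,\quad u=\alpha(1-\alpha),\quad\eta=m^{-1/4},\quad\sigma=\eta^2m,$$

$$s=2048\sigma,\quad N=\lceil e^s\rceil,\quad L=32m,\quad n=m+\lceil8(s-u\sigma/2)/\eta^2\rceil.$$

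Note that $L<n=O(m)$.

**The theory.** Inputs of the first kind are the points of $[m^3]$. Let $\nu$ be the product Bernoulli$(\alpha)$ law on $\{0,1\}^{m^3}$, and draw $f_1,\dots,f_N$ independently from $\nu$. For each $B\subset[m^3]$ of size $m$, define

$$K_B=\Big\{f:\sum_{x\in B}f(x)\ge m(\alpha+\eta u)\Big\},\qquad T_B=\{j:f_j\in K_B\}.$$

Inputs of the second kind are the sets $I$ contained in some $T_B$, with $f_j(I)=\mathbf 1[j\in I]$.

For $W\in\mathbb Z^{m^3}$, let $\nu_W$ be the distribution with density $D_W(f)\propto e^{\eta\langle W,f\rangle}$ with respect to $\nu$. Its coordinates are independent with means $p(W(x))$, where

$$p(i)=\frac{\alpha e^{\eta i}}{1-\alpha+\alpha e^{\eta i}}.$$

Put $\bar D_W=\min\{D_W,N^{1/4}\}$. We fix a draw with two properties.

- Each $f_j$ equals one on at most a fraction $\alpha+1/m$ of $[m^3]$.
- Whenever $\|W\|_1\le L$ and $E$ is the whole cube, a set $\{f:f(x)=1\}$, or a set $K_B$,
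$$\Big|\frac1N\sum_j(\bar D_W\mathbf 1_E)(f_j)-\nu(\bar D_W\mathbf 1_E)\Big|\le N^{-1/8}.\tag{5}$$

Such a draw exists for large $m$. By Hoeffding's inequality, the two failure probabilities are at most $Ne^{-2m}$ and $\exp(O(m\ln m)-2N^{1/4})$.

**Lower bound on the predictive risk.** By moderate deviations and (5) with $W=0$, every $B$ satisfies $\ln|T_B|\ge s-(u/2+o(1))\sigma$.

Nature first plays $m$ independent uniform inputs of the first kind, all labelled $1$. With probability at least $1-1/m$ they are distinct and form a set $B$. Nature then plays uniformly random subsets of $T_B$ with independent uniform labels. If the inputs were not distinct, it plays arbitrary inputs with uniform labels.

Forecaster's expected score is at most $m\alpha+1+(n-m)/2$. Each predictor in $T_B$ scores at least $m(\alpha+\eta u)$ in the first phase. Their scores in the second phase are independent $\mathrm{Bin}(n-m,\frac12)$ variables. By moderate deviations, their expected maximum exceeds $(n-m)/2$ by at least

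$$(1-o(1))\sqrt{(n-m)\ln|T_B|/2}\ge(1-o(1))(n-m)\eta/4.$$

Since $u=\frac14-\delta^2$, it follows that

$$n\mathbf V_n\ge\eta n/4-\delta^2\eta m-o(\eta m).\tag{6}$$

**Upper bound on $R_n$.** Fix a tree. Let $p_t$ be the probability that $f_j(x_t)=1$ when $j$ has weight $\exp(\eta\sum_{i<t}\zeta_if_j(x_i))$. By Lemma 1, the value of the tree is at most

$$\frac{\ln N}\eta+\frac{\eta e^\eta}2\sum_t\mathbb E\,p_t(1-p_t)=\frac{\eta n}4-\frac{\delta^2\eta m}2-\frac\eta2\sum_t\mathbb E(\tfrac12-p_t)^2+o(\eta m).\tag{7}$$

For $x$ of the first kind, let $W_t(x)$ be the sum of the signs it has received by time $t$. Let $Y_t(j)$ be the sum of $\zeta_if_j(x_i)$ over the rounds $i\le t$ of the second kind. Let $\tau$ be the first time at which one of the following occurs:

- (i) there have been $\lceil8\delta^2m\rceil$ rounds of the second kind;
- (ii) $\sum_xW_t(x)_+\ge0.8m$;
- (iii) $t=L$.

Put $\bar p_t=p(W_{t-1}(x_t))$ in rounds of the first kind, and $\bar p_t=0$ otherwise. Below, "with high probability" means with probability $1-o(1)$, uniformly over trees.

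*Claim 1. With high probability, $\max_{t\le\tau}|p_t-\bar p_t|=o(1)$.*

Jensen's inequality gives $D_W(f)\le e^{\eta\langle W,f-\alpha\rangle}$. With high probability, the following hold for all $t<\tau$ and all $j$.

- $D_{W_t}(f_j)\le N^{1/4}$. For each $j$, the maximal Azuma inequality bounds the failure probability by $\exp(-s^2/(32\eta^2L))=e^{-2s}$.
- $\nu(D_{W_t}^2)\le N^{1/8}$. The mean is at most $e^{2\eta^2L}=e^{64\sigma}$, while $N^{1/8}\ge e^{256\sigma}$. Use Markov's inequality and a union bound over $t$.
- $\eta Y_t(j)\le\sigma/1000$. At most $9\delta^2m$ increments are nonzero. For each $j$ the failure probability is therefore at most $\exp(-10^{-6}\sigma/(18\delta^2))\le e^{-2s}$.

The first two statements and (5) give, for each $E$ listed there,

$$\Big|\frac1N\sum_j(D_{W_t}\mathbf 1_E)(f_j)-\nu_{W_t}(E)\Big|\le2N^{-1/8}.$$

We have $p(i)\le\alpha+\eta i_+/4$. So for $t<\tau$, the mean of $\sum_{x\in B}f(x)$ under $\nu_{W_t}$ is at most $m(\alpha+0.2\eta)$. Since $u>0.24$, Hoeffding's inequality gives $\nu_{W_t}(K_B)\le e^{-0.0032\sigma}$ for every $B$.

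The weights defining $p_{t+1}$ are proportional to $N^{-1}D_{W_t}(f_j)e^{\eta Y_t(j)}$. The function $Y_t$ vanishes outside a union of at most $L$ sets $T_B$. The factors $e^{\eta Y_t(j)}$ thus change these weights, in total, by at most

$$Le^{\sigma/1000}\big(e^{-0.0032\sigma}+2N^{-1/8}\big)=o(1).$$

Hence the total weight is $1+o(1)$. The set $\{j:f_j(x)=1\}$ has weight $p(W_t(x))+o(1)$ for $x$ of the first kind, and every $T_B$ has weight $o(1)$. This proves the claim.

*Claim 2. With high probability, $\sum_{t\le\tau}(\frac12-\bar p_t)^2\ge(1.6-o(1))\delta^2m$.*

In case (i), each round of the second kind contributes $\frac14$, for a total of at least $2\delta^2m$.

For the other cases, call $W_{t-1}(x_t)$ the *level* of a round of the first kind. Let $\psi:\mathbb Z\to\mathbb R$ be $O(1/\eta)$-Lipschitz with $\psi(0)=0$, and let $\Delta\psi$ be its second difference. Then

$$\sum_x\psi(W_t(x))-\frac12\sum_{\substack{i\le t\\ \text{first kind}}}\Delta\psi(W_{i-1}(x_i))$$

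is a martingale. At time $\tau$ its $L^2$ norm is $O(\sqrt m/\eta)=o(m)$.

In case (ii), take $\psi(i)=i_+$. With high probability, at least $1.6m-o(m)$ rounds have level zero. Each contributes $\delta^2$.

In case (iii), let $b=\lfloor\delta/\eta\rfloor$. Take $\psi=0$ on $i\le1$, with $\Delta\psi=7$ on $[1,b]$, $\Delta\psi=-1$ on $(b,8b]$, and $\Delta\psi=0$ elsewhere. This function is nonnegative and $7b$-Lipschitz.

With high probability, the number of rounds with level in $(b,8b]$ is therefore at most seven times the number with level in $[1,b]$, plus $o(m)$. So at least $L/8-o(m)=4m-o(m)$ rounds are of the second kind or have level outside $(b,8b]$.

Each such round contributes at least $\delta^2/2$. Indeed, $p(b)\le\frac12-\frac34\delta$, and $p(8b)\ge\frac12+0.9\delta$ for large $m$. This proves the claim.

**Conclusion.** Substituting the two claims into (7) yields

$$R_n\le\eta n/4-1.3\,\delta^2\eta m+o(\eta m).$$

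By (6), $n\mathbf V_n-R_n\ge(0.3-o(1))\delta^2\eta m$, while $R_n=O(\eta m)$. Thus $n\mathbf V_n/R_n$ stays above a constant greater than one.

Also, $1-\mathbf F_n=O(\eta)\to0$. Finally, every subset of $T_B$ is an input, so $d\ge\lfloor\log|T_B|\rfloor\to\infty$. ∎

## 4. Discussion

Inequality (0) presents falsifiability as a sufficient condition for good prediction. For a fixed theory facing an adversary, Corollary D′ shows that soft falsifiability determines the predictive risk to first order.

The two scenarios differ once the theory may vary with the horizon. In statistical learning, high falsifiability alone makes the factor of two disappear. In sequential prediction it does not. An improper forecaster can achieve $\frac12(1-\mathbf F_n)$, so Theorem 7 shows that predicting with members of the theory can cost a fixed proportion of the regret, however falsifiable the theory is.

Three questions remain open.

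1. What is the best constant in part 3 of the sequential Theorem D? We only place it in $(\frac12,0.98]$, and the gap constructed in Section 3.6 is numerically tiny.
2. Is the convergence in the sequential Corollary D′ uniform over theories of bounded Littlestone dimension? Part 2 bounds the number of exceptional scales but does not locate them.
3. What is the worst-case regret when $\mathbf G_n<0.9$? The curve $\Gamma$ cannot extend to the whole range, since the regret can approach one at $\mathbf G_n=0$.
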